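# A Short Proof of the Oracle Property of Communication-Efficient Penalized Quantile Regression

Claude

*Autonomous unpublished manuscript*

This article gives an elementary proof of the consistency and oracle theorems of Hu, Li, and Wu for penalized quantile regression on distributed data. The objective is minimized over a ball centered at the linear approximation of the oracle estimator, and it is differentiated in two directions. The first direction gives exact sparsity. The second gives the asymptotic representation and shows that the minimizer is interior, so no separate rate argument is needed. The SCAD and adaptive lasso penalties are treated together, and a root-$n$ consistent initial estimator may depend on the data in any way. The only probabilistic tools are Chebyshev's inequality and the Lindeberg–Feller theorem.

## 1. Introduction

When a sample is spread over several machines, minimizing the pooled loss may require too much communication. Building on Shamir et al. [1], Wang et al. [2] and Jordan et al. [3] proposed minimizing the loss of one machine after a linear correction, for which the other machines send only their gradients.

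The theory of this method relies on smoothness, which the quantile loss of Koenker and Bassett [4] lacks. Chen et al. [5] avoided the difficulty by transforming the response, and Tan et al. [6] by smoothing the loss. Hu et al. [7] kept the quantile loss and added either the SCAD penalty of Fan and Li [8] or the adaptive lasso (ALasso) penalty of Zou [9]. Their main theorem states that the estimator finds the zero coefficients and is asymptotically normal on the others.

The proof in [7] follows Wu and Liu [10]. It expands the loss by Knight's identity [11] and imports from [10] a uniformity result based on the convexity lemma of Pollard [12]. It then treats the rate, sparsity, and normality in turn, with two penalty cases at each stage, and uses the epi-convergence theory of Geyer [13] for the ALasso. Atanane et al. [14] recently used convex-process methods for the analogous problem with differentiable power losses. Two other approaches are close to ours. Johnson et al. [15] derived oracle properties from estimating functions, taking their asymptotic linearity as a hypothesis. Hejný et al. [16] obtained pattern convergence for convex penalties from a Lipschitz bound on the remainder, using empirical process theory and separate arguments for consistency, rate, and weak convergence.

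Here, we reduce the three stages and both penalties to one inequality, (A.6), evaluated in two directions. The observation behind this reduction is that both directions are feasible in any ball centered at the linearized oracle estimator. Knight's identity, the convexity lemma, argmin theorems, epi-convergence, and entropy bounds are not needed. The one uniform approximation that we use is proved in a few lines.

The ingredients have earlier sources. Uniform linearity of monotone scores, our Lemma A.1, is classical; see Jurečková [17], Brown [18], Ritov [19], and Niemiro [20]. Testing monotonicity at a nearby point is a device associated with Minty [21]. Pollard [12] and Hjort and Pollard [22] centered a ball at a linear approximation to obtain consistency and normality together for convex objectives. Comparing the score with the penalty slope is the sparsity argument of Fan and Li [8], and the cancellation of the initial error is the principle behind [1–3]. Our contribution is the short, complete proof obtained by combining these ideas.

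Section 2 defines the estimator. Section 3 states the theorems and explains the conventions, left implicit in [7], that they require. Section 4 records some consequences. All proofs are in the Appendix.

## 2. Penalized Distributed Quantile Regression

Each of $k$ machines holds $n$ observations, and $N=nk$. The model is
$$
y_{ji}=x_{ji}^T\beta_0+\varepsilon_{ji},\qquad P(\varepsilon_{ji}\le0)=\tau\in(0,1),\qquad j\le k,\ i\le n, \tag{1}
$$
with independent errors and covariates $x_{ji}\in\mathbb R^p$ that are fixed or conditioned on. As in the theorems of [7], $p$ and $k$ stay fixed while $n\to\infty$. The nonzero coordinates of $\beta_0$ form the set $A=\{1,\dots,s\}$, and the others form $I$. Subscripts $A$ and $I$ denote subvectors, and $\|\cdot\|$ is the Euclidean or operator norm.

Let $\rho_\tau(t)=t(\tau-1_{\{t\le0\}})$, and let $\psi_\tau(t)=\tau-1_{\{t<0\}}$ for $t\ne0$. The value $\psi_\tau(0)$ may be any number in $[\tau-1,\tau]$, chosen separately for each observation. The local losses and their subgradients are
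$$
\mathcal L_j(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(y_{ji}-x_{ji}^T\beta),\qquad
\nabla\mathcal L_j(\beta)=-\frac1n\sum_{i=1}^nx_{ji}\psi_\tau(y_{ji}-x_{ji}^T\beta). \tag{2}
$$
Put $\mathcal L_N=k^{-1}\sum_j\mathcal L_j$. Given an initial value $\beta^0$, the penalized surrogate objective is
$$
Q(\beta)=\mathcal L_1(\beta)+g^T\beta+\sum_{l=1}^pq_l(|\beta_l|),\qquad
g=\nabla\mathcal L_N(\beta^0)-\nabla\mathcal L_1(\beta^0). \tag{3}
$$
The penalties satisfy $q_l(0)=0$ and, for $t\ge0$,
$$
q_l'(t)=
\begin{cases}
\min\{\lambda_n,\ (a\lambda_n-t)_+/(a-1)\}&\text{(SCAD, }a>2),\\
\lambda_n(|\widehat\beta_l|+1/n)^{-\nu}&\text{(ALasso, }\nu>0).
\end{cases} \tag{4}
$$
Here $\widehat\beta$ is any root-$n$ consistent estimator, meaning that $\|\widehat\beta-\beta_0\|=O_p(n^{-1/2})$. Hu et al. use a quantile lasso with an unspecified tuning level. Remark A.1 shows that every level of order $O(n^{-1/2})$ qualifies.

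## 3. Asymptotic Properties

Write $\bar\varepsilon_{ji}=y_{ji}-x_{ji}^T\beta^0$. We use the following conditions.

**C1.** The errors have densities $f_{ji}$ that are continuous at $0$, uniformly in $j,i$, and the values $f_{ji}(0)$ are bounded away from $0$ and $\infty$.

**C2.** There are positive definite matrices $\Sigma_0,\Sigma_1$ such that, for every $j$,
$$
\frac1n\sum_ix_{ji}x_{ji}^T\to\Sigma_0,\qquad
\frac1n\sum_if_{ji}(0)x_{ji}x_{ji}^T\to\Sigma_1,\qquad
\max_i\frac{\|x_{ji}\|}{\sqrt n}\to0 .
$$

**C3** (SCAD). $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.

**C4** (ALasso). $\sqrt n\lambda_n\to0$ and $n^{(\nu+1)/2}\lambda_n\to\infty$.

**C5** (initial value). At least one of the following holds:

(i) $\beta^0$ is root-$n$ consistent.

(ii) The pairs $(\psi_\tau(\varepsilon_{ji}),\psi_\tau(\bar\varepsilon_{ji}))$ are independent with a fixed common covariance matrix, and $\sqrt n\,Eg\to0$.

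Let $\Sigma_{01}$ and $\Sigma_{11}$ be the $A\times A$ blocks of $\Sigma_0$ and $\Sigma_1$. For a generic observation, the variance factor of [7] is
$$
\begin{aligned}
D&=k\tau(1-\tau)+(k-1)\{\operatorname{Var}\psi_\tau(\bar\varepsilon)-2\operatorname{Cov}(\psi_\tau(\bar\varepsilon),\psi_\tau(\varepsilon))\}\\
&=\tau(1-\tau)+(k-1)\operatorname{Var}\{\psi_\tau(\bar\varepsilon)-\psi_\tau(\varepsilon)\}.
\end{aligned} \tag{5}
$$
Under C5(i), $\bar\varepsilon-\varepsilon\to_p0$ and $P(\varepsilon=0)=0$, so the last variance tends to zero. In that case $D$ stands for its limit $\tau(1-\tau)$, as in [7].

*Remark 1.* Conditions C1–C4 are those of [7], with the continuity in C1 read uniformly, as the Taylor expansion in their Lemma A.1 requires. Condition C5 covers both ways in which they treat the initial value. Case (i) is stated immediately after their Theorem 2. Case (ii) is implicit in their central limit step (A.14), which treats these pairs as independent and centered with a common covariance. Remark 2 shows that neither convention can simply be dropped.

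**Theorem 1** (consistency). *Assume C1, C2, and C5, together with C3 for SCAD or C4 for ALasso. There is a root-$n$ consistent $\widetilde\beta$ that is a local minimizer of $Q$ with probability tending to one. For ALasso, every sequence of global minimizers is root-$n$ consistent.*

**Theorem 2** (oracle). *Under the same conditions, every root-$n$ consistent local minimizer $\widetilde\beta$ has the following properties.*

*(a) Sparsity: $P(\widetilde\beta_I=0)\to1$.*

*(b) Asymptotic normality:*
$$
\sqrt N(\widetilde\beta_A-\beta_{0,A})\xrightarrow{d}\mathcal N\left(0,\ D\,\Sigma_{11}^{-1}\Sigma_{01}\Sigma_{11}^{-1}\right). \tag{6}
$$

Formula (17) of [7] prints $\Sigma_1$ where the dimensions require $\Sigma_{11}$; their formula (A.26) agrees with (6). Under C5(i), with a common error density $f$, the covariance is the centralized oracle covariance $\tau(1-\tau)\Sigma_{01}^{-1}/f(0)^2$.

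The proof gives more. If C5 is weakened to $\sqrt n\,g=O_p(1)$, then Theorems 1 and 2(a) remain true, and
$$
\widetilde\beta_A-\beta_{0,A}=-\Sigma_{11}^{-1}\{\nabla\mathcal L_1(\beta_0)+g\}_A+o_p(n^{-1/2}). \tag{7}
$$

*Remark 2.* In both examples below, $p=s=1$, $x_{ji}=1$, and $\tau=1/2$.

First, continuity of each density separately is not enough. Let $k=1$, and let $\phi,\Phi$ be the standard normal density and distribution function. Take $f_i=(1-2^{-i})\phi+2^{-i}\phi_i$, where the centered normal density $\phi_i$ is chosen so that $f_i(0)=1$. Then (6) predicts variance $1/4$. However, the distribution functions satisfy $\sum_i\sup_t|F_i(t)-\Phi(t)|\le1$. The proof in the Appendix therefore applies with $\phi(0)$ in place of $\Sigma_1$, and the limiting variance is $\pi/2$.

Second, the initial value cannot be arbitrary. Let $k=2$, with error densities $(2-|t|)_+/4$ on the first machine and $e^{-|t|}/2$ on the second. Conditions C1 and C2 hold. For $\beta^0=\beta_0+2$, we have $g\to_p-e^{-2}/4$. By Lemma A.1 and (A.5), the right derivative of $Q$ at any root-$n$ consistent point has this same negative limit. With probability tending to one, that point is not a local minimizer.

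## 4. Discussion

Working with derivatives also settles two delicate points in [7]. The additive $o_p(1)$ remainder in their sparsity comparison (A.12) need not be dominated by the penalty when the inactive coordinates are very small. The remainder in our (A.6) is proportional to the length of the direction, so this problem does not arise. In addition, an estimated $\beta^0$ generally makes the residuals $\bar\varepsilon_{ji}$ dependent. Under C5(i), we cancel their contribution before applying the central limit theorem.

The oracle argument uses the penalty only through the two limits in (A.5). Under C3, these also hold for the local linear approximation of SCAD at any root-$n$ consistent point. Since the output of Theorem 1 satisfies C5(i), the results extend to any fixed number of exactly solved communication rounds. Growing $p$ or $k$, and the convergence of the numerical algorithm in [7], are separate questions that we do not address.

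## Appendix

Probabilities are outer probabilities if a selected minimizer is not measurable. Terms indexed by an empty set are omitted. Define
$$
S_j(u)=\sqrt n\,\nabla\mathcal L_j(\beta_0+u/\sqrt n),\qquad W_j=S_j(0),\qquad Z=W_1+\sqrt n\,g. \tag{A.1}
$$
Each $W_j$ is centered with bounded covariance, so $W_j=O_p(1)$. Since $\psi_\tau$ is nondecreasing, we have, term by term and for all choices of $\psi_\tau(0)$,
$$
\langle S_j(v)-S_j(u),v-u\rangle\ge0. \tag{A.2}
$$

**Lemma A.1** (linearity). *Assume C1 and C2, and let $R_j(u)=S_j(u)-W_j-\Sigma_1u$. For each $M$, $\sup_{\|u\|\le M}\|R_j(u)\|\to_p0$, where the supremum also runs over the choices of $\psi_\tau(0)$. In particular, $R_j(u)=o_p(1)$ for every random $u=O_p(1)$.*

*Proof of Lemma A.1.* Drop the index $j$. Fix $v$ and put $t_i=x_i^Tv/\sqrt n$, so that $\max_i|t_i|\to0$. Almost surely,
$$
S(v)-W=n^{-1/2}\sum_ix_iB_i,\qquad B_i=1_{\{\varepsilon_i\le t_i\}}-1_{\{\varepsilon_i\le0\}}.
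$$
By C1, $EB_i=t_i\{f_i(0)+o(1)\}$ and $EB_i^2=|EB_i|=o(1)$, uniformly in $i$. By C2, the mean of $S(v)-W$ tends to $\Sigma_1v$, and the trace of its covariance is at most $o(1)\,n^{-1}\sum_i\|x_i\|^2\to0$. Chebyshev's inequality gives $R(v)\to_p0$.

Now fix $\delta>0$ and a finite $\delta$-net $V$ of the ball of radius $M+2\delta$ about the origin. If $\|u\|\le M$ and $R(u)\ne0$, choose $v\in V$ within $\delta$ of $u+2\delta R(u)/\|R(u)\|$. Then $\|v-u\|\le3\delta$, and (A.2) gives the middle inequality in
$$
\delta\|R(u)\|\le\langle R(u),v-u\rangle\le\langle R(v)+\Sigma_1(v-u),v-u\rangle\le3\delta\|R(v)\|+9\delta^2\|\Sigma_1\|.
$$
The supremum is therefore at most $3\max_{v\in V}\|R(v)\|+9\delta\|\Sigma_1\|$. The first term is $o_p(1)$, and $\delta$ is arbitrary. □

We use the Lindeberg–Feller theorem in the following form. Suppose that the terms of a sum are independent random vectors with norms at most a constant $b_n\to0$. If the mean of the sum tends to $0$ and its covariance tends to $\Omega$, then the sum converges in distribution to $\mathcal N(0,\Omega)$.

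**Lemma A.2** (score). *Under C1, C2, and C5, $\sqrt k\,Z\xrightarrow{d}\mathcal N(0,D\Sigma_0)$.*

*Proof of Lemma A.2.* Set $c_1=1-k$ and $c_j=1$ for $j\ge2$, so that $\sum_jc_j=0$ and $\sum_jc_j^2=k(k-1)$. With $u^0=\sqrt n(\beta^0-\beta_0)$, definitions (3) and (A.1) give
$$
\begin{aligned}
\sqrt k\,Z&=\frac1{\sqrt k}\sum_j\left[W_j+c_j\{S_j(u^0)-W_j\}\right]\\
&=-\frac1{\sqrt N}\sum_{j,i}x_{ji}\left[\psi_\tau(\varepsilon_{ji})+c_j\{\psi_\tau(\bar\varepsilon_{ji})-\psi_\tau(\varepsilon_{ji})\}\right].
\end{aligned} \tag{A.3}
$$
Under C5(i), Lemma A.1 gives $S_j(u^0)-W_j=\Sigma_1u^0+o_p(1)$, so the terms containing $c_j$ sum to $o_p(1)$. The remaining terms are independent and centered, with total covariance tending to $\tau(1-\tau)\Sigma_0$.

Under C5(ii), the summands in the second line are independent. Their total mean is $\sqrt N\,Eg\to0$. Their total covariance tends to $D\Sigma_0$, by (5) and the two identities for the $c_j$.

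In either case, the summands are bounded by a constant times $\max_{j,i}\|x_{ji}\|/\sqrt n\to0$, and the Lindeberg–Feller theorem applies. □

From now on, put
$$
H(u)=nQ(\beta_0+u/\sqrt n),\qquad u^*=(-\Sigma_{11}^{-1}Z_A,\ 0), \tag{A.4}
$$
so that $(Z+\Sigma_1u^*)_A=0$. Write $H'(u;d)$ for the right derivative of $t\mapsto H(u+td)$ at $0$.

**Lemma A.3** (two directions). *Assume C1, C2, the relevant one of C3 and C4, and $Z=O_p(1)$. Let $u=O_p(1)$. Suppose that, with probability tending to one, $H'(u;d)\ge0$ for both $d=(0,-u_I)$ and $d=u^*-u$. Then $P(u_I=0)\to1$ and $u=u^*+o_p(1)$.*

*Proof of Lemma A.3.* The rescaled penalty slopes $\pi_l=\sqrt n\,q_l'(|\beta_{0,l}+u_l/\sqrt n|)$ satisfy
$$
\|\pi_A\|\to_p0,\qquad \kappa:=\min_{l\in I}\pi_l\to_p\infty. \tag{A.5}
$$
Indeed, for SCAD, C3 implies that, with probability tending to one, $\pi_l=0$ on $A$ and $\pi_l=\sqrt n\lambda_n$ on $I$. For ALasso, $\pi_l=O_p(\sqrt n\lambda_n)$ on $A$, while $\pi_l=n^{(\nu+1)/2}\lambda_n(\sqrt n|\widehat\beta_l|+n^{-1/2})^{-\nu}$ on $I$, so (A.5) follows from C4.

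Both directions have $d_I=-u_I$. Along such a direction, the loss and the linear term in $H$ have right derivative $\langle S_1(u)+\sqrt n\,g,d\rangle$. Here, for a zero residual, $\psi_\tau(0)$ is the slope of $\rho_\tau$ on the side toward which that residual moves. The active penalties contribute at most $\|\pi_A\|\,\|d\|$. The inactive penalties contribute $-\sum_{l\in I}\pi_l|u_l|\le-\kappa\|u_I\|$. Hence Lemma A.1 yields
$$
H'(u;d)\le\langle Z+\Sigma_1u,d\rangle+r\|d\|-\kappa\|u_I\|, \tag{A.6}
$$
where $r=o_p(1)$ is nonnegative and does not depend on $d$.

Work on the event where both derivatives are nonnegative. For $d=(0,-u_I)$, (A.6) gives
$$
0\le(\|Z+\Sigma_1u\|+r-\kappa)\,\|u_I\|.
$$
The first factor tends to $-\infty$ in probability, so $P(u_I=0)\to1$.

When $u_I=0$, the direction $d=u^*-u$ is supported on $A$, where $Z+\Sigma_1u^*$ vanishes. Thus (A.6) gives
$$
0\le-d^T\Sigma_1d+r\|d\|.
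$$
It follows that $\|u-u^*\|\le\|\Sigma_1^{-1}\|\,r=o_p(1)$. □

*Proof of Theorem 1.* By Lemma A.2, $Z$ and $u^*$ are $O_p(1)$. Let $K$ be the closed unit ball centered at $u^*$. Among the minimizers of the continuous function $H$ on $K$, choose one, $\widetilde u$, that is farthest from $u^*$. Then $\widetilde u=O_p(1)$.

Since $u^*_I=0$, the convex set $K$ contains both $(\widetilde u_A,0)$ and $u^*$. The derivatives of $H$ at $\widetilde u$ toward these two points are therefore nonnegative, and Lemma A.3 gives $\widetilde u-u^*=o_p(1)$. With probability tending to one, $\widetilde u$ is interior to $K$, and then $\widetilde\beta=\beta_0+\widetilde u/\sqrt n$ is a local minimizer of $Q$.

For ALasso, $H$ is convex, so on this event $\widetilde u$ is a global minimizer. If another global minimizer lay outside $K$, the segment joining the two would contain a minimizer on the boundary of $K$. This contradicts the choice of $\widetilde u$, so all global minimizers lie in $K$. □

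*Proof of Theorem 2.* The point $u=\sqrt n(\widetilde\beta-\beta_0)$ is $O_p(1)$, and at a local minimizer every directional derivative is nonnegative. Lemma A.3 gives (a) and
$$
\sqrt N(\widetilde\beta_A-\beta_{0,A})=-\Sigma_{11}^{-1}\sqrt k\,Z_A+o_p(1),
$$
which is (7). So far, in both theorems, C5 has served only to ensure $Z=O_p(1)$. Lemma A.2 now gives (b). □

*Remark A.1* (preliminary estimators). Let $\widehat\beta$ minimize $\mathcal L_1+\mu_n\|\cdot\|_1$, where $0\le\mu_n=O(n^{-1/2})$. Put
$$
\widehat u=\sqrt n(\widehat\beta-\beta_0),\qquad M=\|\Sigma_1^{-1}\|\,(\|W_1\|+\sqrt{np}\,\mu_n+1)=O_p(1).
$$
Suppose that $\|\widehat u\|>M$, and let $e=\widehat u/\|\widehat u\|$. By convexity, this objective, rescaled as in (A.4), has a nonpositive right derivative at $Me$ in direction $e$. By Lemma A.1, the same derivative is at least
$$
M\,e^T\Sigma_1e-\|W_1\|-\sqrt{np}\,\mu_n-o_p(1)\ge1-o_p(1).
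$$
Hence $P(\|\widehat u\|>M)\to0$, and $\widehat\beta$ is root-$n$ consistent. It may therefore serve both in (4) and as $\beta^0$. The same argument applies to the pooled or surrogate loss, with $k^{-1}\sum_jW_j$ or $Z$ in place of $W_1$.
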